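\documentclass[aps,pra,onecolumn,10pt,a4paper,notitlepage,tightenlines]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\Tb{{\bar T}}
\def\qb{{\bar q}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the Buehler-optimal confidence bounds for non-identical Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short, self-contained proof is given of the one-sided confidence intervals of Bancal and Sekatski for the average success probability of independent Bernoulli trials, at every confidence level. Hoeffding's 1956 tail bound, which the original proof quotes, is derived by letting the success probabilities exceed one. In the relevant range this relaxation leaves the maximum unchanged, and it removes the analysis of trials that succeed with certainty. Buehler optimality and the explicit simplified interval then take a few lines each, with no numerical verification. An example shows that independence cannot be dropped.
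\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ independent random variables $T_1,\ldots,T_n\in\{0,1\}$ with unknown success probabilities $q_i=P(T_i=1)$, and write
\begin{equation}
\qb=\frac1n\sum_{i=1}^n q_i,\qquad n\Tb=\sum_{i=1}^n T_i .
\end{equation}
For $\alpha\in[0,1]$, a function $\hat q$ of the number of successes $n\Tb$ defines a confidence interval $[\hat q,1]$ of level $1-\alpha$ if
\begin{equation}\label{eq:valid}
P(\qb\geq\hat q)\geq 1-\alpha\qquad\text{for all }(q_1,\ldots,q_n)\in[0,1]^n .
\end{equation}
It is optimal in the sense of Buehler~\cite{Buehler57} if it is the largest nondecreasing function with this property.

For equal $q_i$, the answer is the Clopper--Pearson bound~\cite{Clopper34}. For arbitrary $q_i$, Agnew~\cite{Agnew74} gave a valid interval. Mattner and Tasto~\cite{Mattner15} found the optimal one as a minimum over two integer parameters, and simplified it at high confidence levels. Bancal and Sekatski~\cite{BS22} obtained a formula for all levels with at most one parameter. After the change of index described in Appendix~\ref{app}, their bound for $k$ observed successes reads
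\begin{equation}\label{eq:qf}
\hat q^f_\alpha(k,n)=
\begin{cases}
0 & k=0\\[2pt]
\displaystyle\min_{k\leq m\leq n}\ \frac mn\, I^{-1}_\alpha(k,m-k+1) & k\geq1,\ \alpha>\alpha^*\\[6pt]
I^{-1}_\alpha(k,n-k+1) & k\geq 1,\ \alpha\leq\alpha^*,
\end{cases}
\end{equation}
where $m$ is an integer, $I_x(a,b)$ is the regularized incomplete Beta function, $I_\alpha^{-1}(a,b)$ is its inverse in $x$, and
\begin{equation}
\alpha^*=\alpha^*(k,n)=I_{(k-1)/n}(k,n-k+1).
\end{equation}

The proof in~\cite{BS22} quotes Hoeffding's sharp bound on the distribution function of $n\Tb$ (Theorem~4 of~\cite{Hoeffding56}) and inverts it. The difficulty lies in the quoted bound, which is usually proved in two stages. First, an argument of Chebyshev~\cite{Chebyshev46} and Hoeffding~\cite{Hoeffding56} varies two of the $q_i$ at a time and shows that the extremum is attained with every $q_i$ in a set $\{0,p,1\}$; see also~\cite{Keilson66,Kovacec11,Kleiner26}. Second, one has to determine how many zeros and ones occur. The two parameters of Mattner and Tasto come from stopping after the first stage, and they too invoke Hoeffding's Theorem~4 to reach their simplified formula. A recent proof of the comparison with the binomial tail (Appendix~D.1.1 of~\cite{Agent26}) carries out the second stage by examining pairs of the three kinds $(0,p)$, $(1,p)$ and $(0,1)$.

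Here we drop the constraints $q_i\leq1$ and maximize the polynomial $P(n\Tb\geq k)$ over a whole simplex. The value $1$ then plays no special role, and there is a maximizer whose nonzero coordinates are all equal. There must be at least $k$ of them, since otherwise the polynomial vanishes. When $n\qb\leq k$, the discarded constraints therefore hold automatically. To our knowledge this relaxation has not been used for Hoeffding's bound before. The variation of pairs and the inversion of tests that accompany it are classical.

The main result of~\cite{BS22}, the validity of Eq.~\eqref{eq:qf} for all $\alpha\in[0,1]$, is Theorem~\ref{thm:main} below, and its optimality is Proposition~\ref{prop:opt}. Corollary~\ref{cor:g} recovers the simplified interval of~\cite{BS22}, whose original proof uses several pages of estimates and two numerical tables. The only outside facts we need are the standard properties of the Beta function listed in Appendix~\ref{app}.

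\section{The tail bound and its inverse}

For an integer $1\leq m\leq n$ and $\lambda\in[0,m]$, let the \emph{model $(m,\lambda)$} be the one in which $m$ of the $q_i$ equal $\lambda/m$ and the others vanish. It has $n\qb=\lambda$, and for $1\leq k\leq m$ its probability of at least $k$ successes is
\begin{equation}
h_{k,m}(\lambda)=I_{\lambda/m}(k,m-k+1).
\end{equation}
This is a strictly increasing bijection from $[0,m]$ to $[0,1]$. The next lemma, whose statement is due to Hoeffding~\cite{Hoeffding56}, says that these models are extremal.

\begin{lemma}\label{lem:tail}
Let $1\leq k\leq n$ and $\lambda=n\qb$. Then
\begin{align}
P(n\Tb\geq k)&\leq\max_{k\leq m\leq n}h_{k,m}(\lambda) &&\text{if }\lambda\leq k,\label{eq:tail1}\\
P(n\Tb\geq k)&\leq h_{k,n}(\lambda) &&\text{if }\lambda\leq k-1.\label{eq:tail2}
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda\leq k$. We have $P(n\Tb\geq k)=F(q)$ for the polynomial
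\begin{equation}\label{eq:F}
F(x)=\sum_{\substack{J\subseteq\{1,\ldots,n\}\\ |J|\geq k}}\ \prod_{i\in J}x_i\prod_{i\notin J}(1-x_i),
\end{equation}
and we may assume $F(q)>0$, so that $\lambda>0$. Maximize $F$ over the compact simplex
\begin{equation}
\{x\in\mathbb R^n:\ x_1,\ldots,x_n\geq0,\ \ x_1+\cdots+x_n=\lambda\},
\end{equation}
in which coordinates larger than one are allowed. Among the maximizers, choose $x$ with $\sum_i x_i^2$ smallest (a standard tie-break, also used in~\cite{Agent26}).

Since $F$ is symmetric and affine in each variable, for $i\neq j$ it has the form
\begin{equation}\label{eq:pair}
F=A+B\,(x_i+x_j)+C\,x_ix_j,
\end{equation}
where $A,B,C$ depend only on the other coordinates. At the chosen point,
\begin{equation}\label{eq:key}
x_i\neq x_j\quad\Longrightarrow\quad C<0\ \text{ and }\ x_ix_j=0 .
\end{equation}
Indeed, if $C\geq0$, replacing $x_i$ and $x_j$ by their average would lower the sum of squares without lowering $F$. If $C<0$ and $x_ix_j>0$, replacing them by $x_i+x_j$ and $0$ would increase $F$.

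Thus $x$ has some number $m$ of coordinates equal to $p=\lambda/m$, and the rest are zero. Every term of Eq.~\eqref{eq:F} has at least $k$ distinct coordinates as factors, so $F(x)>0$ forces $m\geq k$. Hence $p\leq\lambda/k\leq1$, and $x$ is the model $(m,\lambda)$. This gives $F(q)\leq F(x)=h_{k,m}(\lambda)$, proving Eq.~\eqref{eq:tail1}.

Now let $\lambda\leq k-1$, so that $k\geq2$ and $0<p<1$. If $m<n$, take a pair with $x_i=p$ and $x_j=0$. The number $R$ of successes in the other trials is binomial with parameters $m-1$ and $p$. Substituting $0$ and $1$ for the two variables in Eq.~\eqref{eq:pair} gives
\begin{equation}
\begin{split}
C&=P(R\geq k-2)-2P(R\geq k-1)+P(R\geq k)\\
&=P(R=k-2)-P(R=k-1)
=\binom{m-1}{k-2}p^{k-2}(1-p)^{m-k}\Big(1-\frac{\lambda}{k-1}\Big)\geq0,
\end{split}
\end{equation}
contrary to Eq.~\eqref{eq:key}. So $m=n$, proving Eq.~\eqref{eq:tail2}.
\end{proof}

Applied to the model $(m,\lambda)$, Eq.~\eqref{eq:tail2} gives the known comparison~\cite{Anderson67}
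\begin{equation}\label{eq:compare}
h_{k,m}(\lambda)\leq h_{k,n}(\lambda)\qquad\text{for } k\leq m\leq n,\quad 0\leq\lambda\leq k-1 .
\end{equation}
From now on we fix $\alpha\in[0,1]$ and denote the solution of $h_{k,m}(\lambda)=\alpha$ by
\begin{equation}
\lambda_{k,m}=m\,I^{-1}_\alpha(k,m-k+1)\in[0,m].
\end{equation}
The last two branches of Eq.~\eqref{eq:qf} can then be written as one.

\begin{proposition}\label{prop:min}
For $1\leq k\leq n$, we have $n\,\hat q^f_\alpha(k,n)=\min_{k\leq m\leq n}\lambda_{k,m}$.
\end{proposition}

\begin{proof}
For $\alpha>\alpha^*$ this is the definition. For $\alpha\leq\alpha^*=h_{k,n}(k-1)$ we have $\lambda_{k,n}\leq k-1$. Then Eq.~\eqref{eq:compare} gives $h_{k,m}(\lambda_{k,n})\leq\alpha$, that is $\lambda_{k,n}\leq\lambda_{k,m}$, for all $k\leq m\leq n$.
\end{proof}

\section{One-sided confidence intervals}

We can now prove Theorem~1 of~\cite{BS22}.

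\begin{theorem}\label{thm:main}
For all $n\geq1$, $\alpha\in[0,1]$ and $q_1,\ldots,q_n\in[0,1]$,
\begin{align}
P\big(\qb\geq\hat q^f_\alpha(n\Tb,n)\big)&\geq1-\alpha,\label{eq:lower}\\
P\big(\qb\leq1-\hat q^f_\alpha(n(1-\Tb),n)\big)&\geq1-\alpha.\label{eq:upper}
\end{align}
\end{theorem}

\begin{proof}
Let $k$ be the smallest element of $\{0,\ldots,n\}$ with $\qb<\hat q^f_\alpha(k,n)$. If there is none, the probability in Eq.~\eqref{eq:lower} is one. Otherwise $k\geq1$, and Proposition~\ref{prop:min} gives $n\qb<\lambda_{k,m}$ for all $k\leq m\leq n$. In particular $n\qb<\lambda_{k,k}\leq k$, so Eq.~\eqref{eq:tail1} applies:
\begin{equation}
P\big(\qb<\hat q^f_\alpha(n\Tb,n)\big)\leq P(n\Tb\geq k)\leq\max_{k\leq m\leq n}h_{k,m}(n\qb)\leq\alpha .
\end{equation}
This proves Eq.~\eqref{eq:lower}. Applying it to the variables $1-T_i$ gives Eq.~\eqref{eq:upper}.
\end{proof}

\section{Optimality}

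The models $(m,\lambda)$ also rule out any improvement, which is Proposition~2 of~\cite{BS22}. The argument is the usual one for Buehler bounds~\cite{Buehler57,Mattner15}.

\begin{proposition}\label{prop:opt}
Let $\alpha<1$. The function $k\mapsto\hat q^f_\alpha(k,n)$ is nondecreasing, and every nondecreasing function $\hat q$ satisfying Eq.~\eqref{eq:valid} obeys $\hat q(k)\leq\hat q^f_\alpha(k,n)$ for $0\leq k\leq n$.
\end{proposition}

\begin{proof}
For $1\leq k<m$ we have $h_{k+1,m}\leq h_{k,m}$, hence $\lambda_{k+1,m}\geq\lambda_{k,m}$. Monotonicity follows from Proposition~\ref{prop:min} and $\hat q^f_\alpha(0,n)=0$.

Taking all $q_i=0$ in Eq.~\eqref{eq:valid} shows that $\hat q(0)\leq0$. Suppose that $n\hat q(k)>\lambda_{k,m}$ for some $1\leq k\leq m\leq n$. Since $\alpha<1$, we have $\lambda_{k,m}<m$, so we can choose $\lambda$ with $\lambda_{k,m}<\lambda<\min\{m,n\hat q(k)\}$. In the model $(m,\lambda)$,
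\begin{equation}
P\big(\qb<\hat q(n\Tb)\big)\geq P(n\Tb\geq k)=h_{k,m}(\lambda)>\alpha,
\end{equation}
which contradicts Eq.~\eqref{eq:valid}. Thus $n\hat q(k)\leq\min_m\lambda_{k,m}=n\,\hat q^f_\alpha(k,n)$.
\end{proof}

Exchanging successes and failures gives the optimality of the upper bound in Eq.~\eqref{eq:upper}.

\section{An explicit bound without minimization}

Bancal and Sekatski also replace the minimum in Eq.~\eqref{eq:qf} by an affine function of $\alpha$, setting
\begin{equation}\label{eq:qg}
\hat q^g_\alpha(k,n)=\frac1n\Big(k-\frac{1-\alpha}{1-\alpha^*}\Big)\qquad\text{for }k\geq1,\ \alpha>\alpha^*,
\end{equation}
and $\hat q^g_\alpha(k,n)=\hat q^f_\alpha(k,n)$ otherwise. The inequality behind this choice (Lemma~4 of~\cite{BS22}) follows by keeping a single term of a binomial sum.

\begin{lemma}\label{lem:linear}
For $1\leq k\leq m\leq n$ and $k-1\leq\lambda\leq k$,
\begin{equation}
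1-h_{k,m}(\lambda)\geq(1-\alpha^*)(k-\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The case $\lambda=k$ is trivial. Write $h=h_{k,m}$ and $p=\lambda/m$. By Eq.~\eqref{eq:beta}, $h'(\lambda)=\binom{m-1}{k-1}p^{k-1}(1-p)^{m-k}$. Keeping only the probability of exactly $k-1$ successes,
\begin{equation}
1-h(\lambda)\geq\binom m{k-1}p^{k-1}(1-p)^{m-k+1}
=\frac{(m-k)+(k-\lambda)}{(m-k)+1}\,h'(\lambda)\geq(k-\lambda)\,h'(\lambda),
\end{equation}
where the last step uses $k-\lambda\leq1$. Hence $(1-h(\lambda))/(k-\lambda)$ has a nonnegative derivative on $[k-1,k)$. Its value at $\lambda=k-1$ is at least $1-\alpha^*$, by Eq.~\eqref{eq:compare}.
\end{proof}

\begin{corollary}\label{cor:g}
Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} hold with $\hat q^g$ in place of $\hat q^f$. Moreover, $\hat q^g_\alpha(k,n)=\hat q^f_\alpha(k,n)$ whenever $k\leq1$, $\alpha\leq\alpha^*(k,n)$ or $\alpha\leq1/4$.
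\end{corollary}

\begin{proof}
For $k\geq1$ and $\alpha>\alpha^*$, the number $\lambda=n\hat q^g_\alpha(k,n)$ lies in $[k-1,k]$. Lemma~\ref{lem:linear} gives $h_{k,m}(\lambda)\leq\alpha$, that is $\lambda\leq\lambda_{k,m}$, for all $k\leq m\leq n$. So $\hat q^g\leq\hat q^f$ in all cases, and validity follows from Theorem~\ref{thm:main}.

Equality holds by definition if $k=0$ or $\alpha\leq\alpha^*$. If $k=1$, then $\alpha^*=0$ and $n\hat q^g=\alpha=\lambda_{1,1}\geq n\hat q^f$. It remains to see that $\alpha^*\geq1/4$ for $k\geq2$. Take $k-2$ of the $q_i$ equal to $1$, two equal to $1/2$, and the rest equal to $0$. Then $n\qb=k-1$, and Eq.~\eqref{eq:tail2} reads $1/4\leq h_{k,n}(k-1)=\alpha^*$.
\end{proof}

The inequality $\alpha^*\geq1/4$ is also contained in~\cite{Greenberg14,Mattner15}. That it follows quickly from Hoeffding's bound was observed in~\cite{Pinelis21,Wiklund23}.

\section{Illustrations}

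For $n=3$ and $k=2$, the polynomial in Lemma~\ref{lem:tail} is $F=x_1x_2+x_1x_3+x_2x_3-2x_1x_2x_3$. When $\lambda\leq2$, its maximum on the simplex is the larger of
\begin{equation}
h_{2,2}(\lambda)=\frac{\lambda^2}4\qquad\text{and}\qquad h_{2,3}(\lambda)=\frac{\lambda^2}3-\frac{2\lambda^3}{27}.
\end{equation}
Three equal trials are extremal for $\lambda\leq9/8$, and two for $9/8\leq\lambda\leq2$, so the minimum in Eq.~\eqref{eq:qf} is needed.

For general $k$, the relaxation is exact precisely in the range $\lambda\leq k$ that Theorem~\ref{thm:main} requires. Beyond it, the point with $k$ coordinates equal to $\lambda/k$ gives $F=(\lambda/k)^k>1$.

\subsection{Sequential sampling and the role of independence}

The last section of~\cite{BS22} proposes to use $\hat q^f$ and $\hat q^g$ for dependent trials, with $q_i$ the probability of success conditioned on the earlier outcomes. The average $\qb$ is then random, and the coverage guarantee can fail.

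Take $n=3$ and $\alpha=1/4$, for which the two bounds coincide. We have $\hat q^f_\alpha(1,3)=1/12$, and $\hat q^f_\alpha(2,3)=I^{-1}_{1/4}(2,2)>0.3$ because $I_{0.3}(2,2)=0.216$. Let $q_1=1/5$. If $T_1=1$, set $q_2=q_3=0$; then $\qb=1/15$ lies outside the interval. If $T_1=0$, set $q_2=q_3=1/3$; then $\qb=13/45<0.3$ lies outside the interval when $T_2=T_3=1$. The interval thus misses $\qb$ with probability at least
\begin{equation}
\frac15+\frac45\cdot\frac19>\frac14 .
\end{equation}
This does not affect the results for independent trials.

\appendix

\section{The incomplete Beta function and the original notation}\label{app}

For integers $1\leq k\leq m$ and $p\in[0,1]$,
\begin{equation}\label{eq:beta}
I_p(k,m-k+1)=m\binom{m-1}{k-1}\int_0^p t^{k-1}(1-t)^{m-k}\,dt=\sum_{j=k}^m\binom mj p^j(1-p)^{m-j}.
\end{equation}
This function increases continuously and strictly from $0$ to $1$. The substitution $t\mapsto1-t$ gives $I_p(a,b)=1-I_{1-p}(b,a)$, and so $I^{-1}_{1-\alpha}(b,a)=1-I^{-1}_\alpha(a,b)$.

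In~\cite{BS22}, the threshold $\alpha^*$ is also denoted $\alpha^\dag$, and the middle branch of Eq.~\eqref{eq:qf} is written as
\begin{equation}
1-\max_{0\leq s\leq c}\frac{s+(n-s)\,I^{-1}_{1-\alpha}(c-s+1,n-c)}{n},\qquad c=n-k .
\end{equation}
With $m=n-s$, this equals
\begin{equation}
\min_{k\leq m\leq n}\frac mn\Big(1-I^{-1}_{1-\alpha}(m-k+1,k)\Big)=\min_{k\leq m\leq n}\frac mn\,I^{-1}_\alpha(k,m-k+1).
\end{equation}
The other two branches appear there as in Eq.~\eqref{eq:qf}, with $d=k-1$.

\begin{thebibliography}{99}

\bibitem{Buehler57} R.~J. Buehler, \emph{Confidence intervals for the product of two binomial parameters}, J. Amer. Statist. Assoc. \textbf{52}, 482--493 (1957).

\bibitem{Clopper34} C.~J. Clopper and E.~S. Pearson, \emph{The use of confidence or fiducial limits illustrated in the case of the binomial}, Biometrika \textbf{26}, 404--413 (1934).

\bibitem{Agnew74} R.~A. Agnew, \emph{Confidence sets for binary response models}, J. Amer. Statist. Assoc. \textbf{69}, 522--524 (1974).

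\bibitem{Mattner15} L. Mattner and C. Tasto, \emph{Confidence intervals for average success probabilities}, arXiv:1403.0229 (2014).

\bibitem{BS22} J.-D. Bancal and P. Sekatski, \emph{Simple Buehler-optimal confidence intervals on the average success probability of independent Bernoulli trials}, arXiv:2212.12558 (2022).

\bibitem{Hoeffding56} W. Hoeffding, \emph{On the distribution of the number of successes in independent trials}, Ann. Math. Statist. \textbf{27}, 713--721 (1956).

\bibitem{Chebyshev46} P. Tchebichef, \emph{D\'emonstration \'el\'ementaire d'une proposition g\'en\'erale de la th\'eorie des probabilit\'es}, J. Reine Angew. Math. \textbf{33}, 259--267 (1846).

\bibitem{Keilson66} J. Keilson, \emph{A theorem on optimum allocation for a class of symmetric multilinear return functions}, J. Math. Anal. Appl. \textbf{15}, 269--272 (1966).

\bibitem{Kovacec11} A. Kova\v{c}ec, S. Kuhlmann and C. Riener, \emph{A note on extrema of linear combinations of elementary symmetric functions}, arXiv:1103.0430 (2011).

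\bibitem{Kleiner26} I. Kleiner, \emph{Why distance two is exceptional for Poisson--binomial point probabilities}, arXiv:2610.10664 (2026).

\bibitem{Agent26} \emph{How much of agent-benchmark progress is certifiable?}, arXiv:2612.36344 (2026).

\bibitem{Anderson67} T.~W. Anderson and S.~M. Samuels, \emph{Some inequalities among binomial and Poisson probabilities}, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol.~1, 1--12 (1967).

\bibitem{Greenberg14} S. Greenberg and M. Mohri, \emph{Tight lower bound on the probability of a binomial exceeding its expectation}, arXiv:1306.1433 (2013).

\bibitem{Pinelis21} I. Pinelis, \emph{Best lower bound on the probability of a binomial exceeding its expectation}, arXiv:2108.04916 (2021).

\bibitem{Wiklund23} T. Wiklund, \emph{Another look at binomial and related distributions exceeding values close to their centre}, arXiv:2308.05435 (2023).

\end{thebibliography}

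\end{document}
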